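\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\BI}{\mathcal{B}^{I}}
\newcommand{\BII}{\mathcal{B}^{II}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\val}{val}

\title{\textbf{On the Universality of Rational Zero-Sum Games}}
\author{Claude}
\date{Autonomous unpublished manuscript}

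\begin{document}
\maketitle

\begin{abstract}
We prove that zero-sum games on the unit square whose payoff is a quotient of two polynomials are \emph{universal}. There is a single two-parameter family of such games in which every pair of non-empty closed convex sets of probability measures occurs as the pair of sets of optimal strategies, observed on a fixed subinterval. The observation map is an affine homeomorphism. The sets that occur for payoffs with rational coefficients are exactly those defined by computable lists of moment inequalities. Hence one such game has no computable optimal strategy, and it is undecidable whether such a game has value zero. For any class of games containing the rational ones, this rules out the restrictive structure theory and the constructive solution method that Kuhn and Tucker asked for in 1950. We also characterize the optimal values of the associated conic programs. Unlike linear programs, these programs cannot be reduced to zero-sum games by any algorithm, even under Slater's condition.
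\end{abstract}

\section{Introduction}

Let $\Delta$ be the set of Borel probability measures on $[0,1]$, and let $u:[0,1]^2\to\R$ be continuous. In the game over the square with payoff $u$, players $I$ and $II$ choose $\sigma,\tau\in\Delta$, and player $I$ receives $u(\sigma,\tau):=\iint u\,d\sigma\,d\tau$. Ville \cite{Ville} proved that the game has a value:
\begin{equation}
\max_{\sigma\in\Delta}\min_{\tau\in\Delta}u(\sigma,\tau)=v(u)=\min_{\tau\in\Delta}\max_{\sigma\in\Delta}u(\sigma,\tau).
\end{equation}
The sets $\BI,\BII$ of optimal strategies are non-empty, convex and weak-$*$ closed. When $u$ is a polynomial, much more is true. Optimality depends on finitely many moments, finitely supported solutions exist \cite{DKS}, and one semidefinite program finds them \cite{Parrilo}.

Kuhn and Tucker asked what survives beyond this case. Problems (5)--(7) of their preface to \cite{KT} call for structure theorems for broad classes of infinite games, for a way to select among optimal strategies, and for a constructive method of finding them. Dimou \cite{Dimou} recently approached these problems through conic programming. He showed that a large class of games is solved by conic programs, and that the minimax theorem gives back strong duality in all but one case. For a game over the square, the relevant programs are the general capacity problems \cite{ALW}
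\begin{align*}
(P)\qquad&\inf_{\sigma\ge0}\ \int c\,d\sigma\quad\text{subject to}\quad u(\sigma,y)\ge b(y)\quad\forall y\in[0,1],\\
(D)\qquad&\sup_{\tau\ge0}\ \int b\,d\tau\quad\text{subject to}\quad u(x,\tau)\le c(x)\quad\forall x\in[0,1],
\end{align*}
in which $\sigma,\tau$ are finite non-negative measures on $[0,1]$.

Two questions remain. \emph{What do the solutions of such games look like, and can they be computed? Can the programs be solved by solving games, as linear programs can?} For arbitrary continuous data, a pathology can simply be written into the payoff. The questions are therefore of most interest for payoffs given by a finite formula. We answer both for the first such class after the polynomials, the rational functions.

\subsection{Contributions}

Suppose that a strategy gives probability $1/10$ to $[0,1/10]$. Enlarging this part of its distribution function ten times gives a new element of $\Delta$, its \emph{magnification}. A game \emph{realizes} a pair $(\cP,\cQ)$ if magnification maps $\BI$ bijectively onto $\cP$ and $\BII$ bijectively onto $\cQ$.

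Our main result, Theorem \ref{th:main}, has two parts. First, there are a rational function $u_0$ and a polynomial $H$, both with rational coefficients, such that \emph{every} pair of non-empty closed convex subsets of $\Delta$ is realized by
\[
u_0(x,y)+H(x,y,s,t)\qquad\text{for some }s,t\in[0,1].
\]
Second, the pairs realized by rational payoffs with rational coefficients are exactly the pairs of non-empty sets defined by computable lists of moment inequalities. Some part of the action interval has to be set aside for such a theorem to hold, but its length and its probability can be made arbitrarily small (Remark \ref{rem:window}).

The proof has to compress infinitely many arbitrary constraints into finitely many coefficients. It must do so with one-dimensional actions and an analytic payoff, which cannot be assembled from separate pieces. We first show that any computable system of linear equations is equivalent to finitely many linear recurrences, with auxiliary unknowns that are unique and grow polynomially (Theorem \ref{th:sim}). We then store the given measure in the even part of a strategy, and the auxiliary unknowns in the Chebyshev coefficients of its odd part. The recurrences become moment conditions with a rational generating function, and these define the game.

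\subsection{The importance of universality}

Universality is a complete answer to problem (5) for rational games, as far as the affine geometry of the solution sets and their form on a subinterval are concerned: nothing holds beyond convexity and compactness. Every non-empty metrizable compact convex set is a solution set, and every probability measure is the magnification of a unique optimal strategy. As for problems (6) and (7), some rational game with rational coefficients has no computable optimal strategy, so no selection rule or solution method can be effective on this class. Nor can one decide whether the value is zero (Section \ref{sec:app}). These statements concern exact optimality. The value and $\varepsilon$-optimal strategies can always be computed by discretization.

The theorem also limits the equivalence of games and conic programs. We determine which numbers are optimal values of $(P)$ for rational data (Theorem \ref{th:values}). In particular, one such pair of programs satisfies Slater's condition and has no duality gap, yet no algorithm can find its value, even with adaptive access to exact equilibria of arbitrary continuous games over the square (Corollary \ref{cor:nored}).

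\subsection{Related work}

The closest results date from the 1950s. Glicksberg and Gross \cite{GG} showed that every non-empty closed convex subset of $\Delta$ is the set of optimal strategies of one player for some \emph{continuous} payoff. Gale and Gross \cite{GaleGross} realized finitely supported strategies as unique solutions of polynomial games. Gross \cite{Gross} constructed a rational game whose only optimal strategy is the Cantor distribution, and it remains the standard example of a simple game with a complicated solution \cite{SOP}. We borrow his device of summing products of moment conditions into a rational kernel and then using analyticity. To our knowledge, neither a characterization of the solution sets of rational games nor an undecidability result for them was known. Polynomial games in several variables are treated in \cite{LL}. Datta's universality theorem \cite{Datta} concerns finite non-zero-sum games and real algebraic varieties.

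The reduction of linear programs to games is due to Dantzig \cite{Dantzig} and was completed by Adler \cite{Adler}; see also \cite{AvS,vS}. Elliott et al.\ \cite{EITT} reduce semidefinite programs to semidefinite games under a constraint qualification. The almost equivalence of \cite{Dimou} uses games to certify strict feasibility and the absence of a gap. It makes no claim to compute optimal values, so it does not conflict with Corollary \ref{cor:nored}.

Theorem \ref{th:sim} is in the spirit of the embedding theorems of Higman \cite{Higman} and Hochman \cite{Hochman}. Its proof uses two known ideas: storing counters as exponents of primes, as in Conway \cite{Conway}, and using a Diophantine polynomial as a coefficient of a linear equation, as in Denef and Lipshitz \cite{DL}.

\subsection{Structure of the paper}

Section \ref{sec:pre} fixes definitions. Section \ref{sec:sim} proves the result on linear equations, and Section \ref{sec:main} proves universality. Consequences for games are in Section \ref{sec:app}, and those for conic programs in Section \ref{sec:conic}. We close with open questions.

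\section{Preliminaries and notation}\label{sec:pre}

We write $\N=\{1,2,\dots\}$, $\N_0=\N\cup\{0\}$ and $\ip{f}{\sigma}=\int f\,d\sigma$. The norm $\|f\|$ is the supremum norm on the interval under discussion. Sets of measures carry the weak-$*$ topology. The exponent of a prime $p$ in $n$ is $\ord_p(n)$. We denote by $T_n$ the Chebyshev polynomials and by $\gamma$ the arcsine law on $[-1,1]$. Thus $|T_n|\le1$ on $[-1,1]$, $T_n$ is odd for odd $n$, and $\ip{T_mT_n}{\gamma}=\delta_{mn}/2$ for $m,n\in\N$.

\subsection{Rational games}

A game is \emph{rational} if its payoff is a quotient of real polynomials whose denominator has no zero on the closed square. It is \emph{defined over $\Q$} if the coefficients are rational. A game is \emph{fair} if its value is zero.

For $\sigma\in\Delta$ with $\sigma([0,1/10])=1/10$, the \emph{magnification} $M\sigma\in\Delta$ is given by $(M\sigma)(E):=10\,\sigma(E/10)$. For continuous $p$ we have
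\begin{equation}\label{eq:tilde}
\ip{p}{M\sigma}=\ip{\tilde p}{\sigma},\qquad \tilde p(x):=10\,p(\min\{10x,1\})-9p(1),
\end{equation}
so $M$ is affine and continuous on its domain.

\begin{definition}
A game \emph{realizes} the pair $(\cP,\cQ)$ of subsets of $\Delta$ if every optimal strategy gives probability $1/10$ to $[0,1/10]$, and $M$ restricts to bijections $\BI\to\cP$ and $\BII\to\cQ$.
\end{definition}

By compactness, these bijections are affine homeomorphisms.

\subsection{Effective sets}

By the Hahn--Banach and Weierstrass theorems, every closed convex $\cP\subseteq\Delta$ satisfies
\begin{equation}\label{eq:HB}
\cP=\{\mu\in\Delta:\ip{p}{\mu}\ge0\ \ \forall p\in\cP^{+}\},\qquad
\cP^{+}:=\{p\in\Q[t]:\ip{p}{\nu}>0\ \ \forall\nu\in\cP\}.
\end{equation}

\begin{definition}
A set $\cP\subseteq\Delta$ is \emph{effective} if $\cP=\{\mu\in\Delta:\ip{p_k}{\mu}\ge0\ \forall k\in\N\}$ for a computable sequence $p_k\in\Q[t]$. Likewise, a set $\cC\subseteq\Delta\times\R^2$ is \emph{effective} if it is the solution set of
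\begin{equation}\label{eq:L}
L_k(\mu,z):=\ip{p_k}{\mu}+w_{k1}z_1+w_{k2}z_2\ge0\qquad(k\in\N)
\end{equation}
for a computable sequence $(p_k,w_{k1},w_{k2})\in\Q[t]\times\Q^2$.
\end{definition}

A measure is \emph{computable} if an algorithm approximates any given moment to any given accuracy. If a payoff has a known Lipschitz constant and can be evaluated to any accuracy at rational points, then its value is computable, uniformly in these data: one solves the matrix game on a fine grid.

We abbreviate ``computably enumerable'' to c.e. The Davis--Putnam--Robinson--Matiyasevich theorem \cite{Mat} states that for every c.e.\ set $E\subseteq\N$ there is a polynomial $F$ with integer coefficients such that
\begin{equation}\label{eq:DPRM}
E=\{m\in\N:F(m,k_1,\dots,k_d)=0\text{ for some }k\in\N_0^d\}.
\end{equation}

\subsection{Recurrent sequences of polynomials}

A sequence $(a_n)_{n\in\N}$ in $\Q[x]$ is \emph{recurrent} if $a_n=\xi^\top A^{n-1}\omega$ for a square matrix $A$ and vectors $\xi,\omega$ over $\Q[x]$. Equivalently, by the Cayley--Hamilton theorem and companion matrices, it is annihilated by a monic polynomial $\chi(S)$ in the shift $S$ with coefficients in $\Q[x]$. Examples are $T_n$, the powers of a fixed polynomial, and polynomials in $n$.

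\begin{lemma}\label{lem:rec}
Let $J$ be a compact interval.
\begin{enumerate}[(i)]
\item Recurrent sequences are closed under sums, termwise products, prepending a term, interlacing finitely many sequences, and passing to $(a_{\alpha(n-1)+\beta})_n$ with $\alpha\in\N_0$, $\beta\in\N$. Each satisfies $\|a_n\|\le C^n$ on $J$ for some $C$.
\item If $(f_n),(f'_n)$ are recurrent and $r\in\Q$ is positive and small enough, then $\sum_n r^nf_n(x)f'_n(y)$ converges uniformly on $J^2$ to a rational function over $\Q$ whose denominator has no zero on $J^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For sums, products and subsequences, use direct sums, Kronecker products and $A^\alpha$. Prepending a term replaces $\chi$ by $S\chi$. The interlacing of $h$ sequences is annihilated by $\prod_i\chi_i(S^h)$. The bound follows from the matrix form.

(ii) Put $B(x,y)=A(x)\otimes A'(y)$, and take $r$ so small that $rB$ has operator norm at most $1/2$ on $J^2$. The sum is then
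$r\,(\xi(x)\otimes\xi'(y))^\top(\mathrm{Id}-rB(x,y))^{-1}(\omega(x)\otimes\omega'(y))$.
\end{proof}

\section{Finite systems simulate computable systems}\label{sec:sim}

In this section a \emph{sequence} is a map $X:\N\to\R$, and all tuples are finite. An \emph{elementary equation} in unknown sequences $X_1,X_2,\dots$ is a condition
\begin{equation}\label{eq:elem}
\sum_{i=1}^{l}c_i(n)\,X_{j_i}(\alpha_in+\beta_i)=0\qquad\forall n\in\N_0,
\end{equation}
where $c_i\in\Q[n]$, $\alpha_i\in\N_0$ and $\beta_i\in\N$. An \emph{elementary system} is a finite list of elementary equations. A tuple of sequences has \emph{order} $a\ge0$ if each member satisfies $|X(n)|\le(n+1)^a$ for all $n$.

\begin{theorem}\label{th:sim}
Let $(\ell_k)_{k\in\N}$ be a computable sequence of linear forms with rational coefficients, each involving finitely many entries of a tuple $X$ of sequences. There are an elementary system in $X$ and a further tuple $W$, and a constant $a$, with the following properties.
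\begin{enumerate}[(i)]
\item For given $X$, a solution $W$ exists if and only if $\ell_k(X)=0$ for all $k$. It is then unique.
\item If $X$ has order $0$, this solution has order $a$.
\end{enumerate}
\end{theorem}

We build the system from smaller ones. Let $\Phi$ be a linear map from tuples of sequences to tuples of sequences, defined on a linear subspace. Call $\Phi$ \emph{presentable} if some elementary system in tuples $X,Y,W$ has these properties:
\begin{itemize}
\item there is no solution when $X$ is outside the domain of $\Phi$;
\item for $X$ in the domain there is exactly one solution $(Y,W)$, and $Y=\Phi X$;
\item for each $a$ there is $a'$ such that $(Y,W)$ has order $a'$ whenever $X$ has order $a$.
\end{itemize}
By taking unions of systems, we see that compositions, tuples and rational linear combinations of presentable maps are presentable on their natural domains. We may also use \emph{implicit definitions}. Suppose that $\Psi$ is presentable, that for each $X$ at most one $Y$ makes $\Psi(X,Y)$ defined and zero, and that the order of this $Y$ is bounded in terms of the order of $X$. Then $X\mapsto Y$ is presentable: add to the system of $\Psi$ the equations that set its output to zero.

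\begin{lemma}\label{lem:basic}
The following maps $X\mapsto Y$ are presentable.
\begin{enumerate}[(i)]
\item $Y(n)=nX(n)$, and $Y(n)=X(1)+\dots+X(n)$.
\item For $\alpha,\beta,\alpha',\beta'\in\N$, the map with $Y(\alpha n+\beta)=X(\alpha'n+\beta')$ for $n\in\N_0$, and $Y=0$ elsewhere.
\item For a prime $p$, an integer $q\in\N$ with $p\nmid q$, and a rational $c\in(0,1]$, the map
\[
Y(n)=(G_{p,q,c}X)(n):=\sum_{j=0}^{\ord_p(n)}c^jX(nq^j/p^j).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is immediate. So is (ii), because the complement of an arithmetic progression is a finite union of progressions and points. In (iii), induction on $\ord_p$ shows that $Y$ is the unique solution of
\[
Y(n)=X(n)\quad(p\nmid n),\qquad Y(pn)=X(pn)+cY(qn)\quad(n\in\N).
\]
The sum has at most $1+\log_2n$ terms, whose arguments are at most $n^{1+\log_2q}$. This bounds the order.
\end{proof}

Call $f:\N\to\Q$ a \emph{multiplier} if it vanishes on the even integers and $X\mapsto fX$ is presentable. Multipliers are closed under products and rational linear combinations. We specify them by their values on odd $n$.

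\begin{lemma}\label{lem:mult}
The functions $1$ and $n$ are multipliers. So are $\ord_p(n)$ and $p^{-\ord_p(n)}$ for every odd prime $p$.
\end{lemma}

\begin{proof}
The first claim follows from Lemma \ref{lem:basic}(i),(ii). For the second we may therefore assume that $X$ vanishes on the even integers. Then $X':=G_{2,p,1}X$ satisfies $X'(n)=X\bigl(n(p/2)^{\ord_2(n)}\bigr)$. Hence $X'(n2^j/p^j)=X(n)$ for odd $n$ and $0\le j\le\ord_p(n)$, and so
\[
(G_{p,2,c}X')(n)=\bigl(1+c+\dots+c^{\ord_p(n)}\bigr)X(n)\qquad(n\text{ odd}).
\]
The factor is $1+\ord_p(n)$ for $c=1$, and $(p-p^{-\ord_p(n)})/(p-1)$ for $c=1/p$.
\end{proof}

\begin{lemma}\label{lem:vanish}
If $E\subseteq\N$ is c.e., the identity map of $\{X:X=0\text{ on }E\}$ is presentable. If $E$ is decidable, the map $X\mapsto\mathbf 1_EX$ is presentable.
\end{lemma}

\begin{proof}
Take a non-zero $F$ as in (\ref{eq:DPRM}) and distinct odd primes $p_0,\dots,p_d$. Put $N=2p_0\cdots p_d$ and, for odd $n$,
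\[
w(n):=n\prod_{i=0}^dp_i^{-\ord_{p_i}(n)},\qquad
f(n):=N^{\deg F}F\Bigl(\frac{w(n)-1}{N},\ord_{p_1}(n),\dots,\ord_{p_d}(n)\Bigr).
\]
By Lemma \ref{lem:mult}, $f$ is a multiplier. It takes integer values, and $f(p_0n)=f(n)$ for all $n$.

Given $X$, place $X(m)$ at position $Nm+1$, put zeros elsewhere, and apply $G_{p_1,1,1},\dots,G_{p_d,1,1}$. The resulting sequence $\widehat X$ satisfies
\[
\widehat X(n)=X(m)\quad\text{if }n=(Nm+1)p_1^{k_1}\cdots p_d^{k_d}\text{ with }m\in\N,\ k\in\N_0^d,
\]
and vanishes elsewhere. At such an $n$ we have $f(n)=N^{\deg F}F(m,k)$. Thus $X$ vanishes on $E$ if and only if $\widehat X$ vanishes at all zeros of $f$. Now introduce an unknown $V$ subject to
\begin{equation}\label{eq:V}
V(n)=\widehat X(n)\quad(p_0\nmid n),\qquad V(n)=f(n)V(p_0n)\quad(n\in\N).
\end{equation}
Fix $n$ with $p_0\nmid n$. If $f(n)\ne0$, these equations say that $V(p_0^jn)=\widehat X(n)/f(n)^j$ for all $j\ge0$. If $f(n)=0$, they say that $\widehat X(n)=0$ and $V(p_0^jn)=0$ for all $j\ge0$. So (\ref{eq:V}) is solvable exactly when $X$ vanishes on $E$. The solution is unique, and $|V(p_0^jn)|\le|\widehat X(n)|$ because $f$ is integer-valued. By implicit definition, $X\mapsto V$ is presentable with the required domain. Hence so is the identity map of that domain.

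If $E$ is decidable, both $E$ and its complement are c.e. Then $Y=\mathbf 1_EX$ is implicitly defined by requiring that $Y-X$ vanish on $E$ and that $Y$ vanish off $E$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sim}]
It suffices to present the identity map of $\{X:\ell_k(X)=0\ \forall k\}$. By interlacing and clearing denominators, we may assume that $X$ is one sequence and that the forms have integer coefficients. Define $B(2^j(2i-1)):=X(i)$ for $i\in\N$, $j\in\N_0$. The map $X\mapsto B$ is presentable: place $X$ on the odd integers and apply $G_{2,1,1}$.

Each entry of $X$ occurs infinitely often in $B$. We can therefore compute integers $0=N_0<N_1<\cdots$ and signs $\epsilon(n)\in\{-1,0,1\}$ such that
\[
\ell_k(X)=\sum_{N_{k-1}<n\le N_k}\epsilon(n)B(n)\qquad\text{for all }X\text{ and }k.
\]
Indeed, if $X(i)$ has coefficient $c$ in $\ell_k$, use $|c|$ occurrences of $X(i)$ beyond $N_{k-1}$. The sets $\{\epsilon=1\}$ and $\{\epsilon=-1\}$ are decidable. By Lemmas \ref{lem:basic} and \ref{lem:vanish}, the sequence of partial sums of $\epsilon B$ is a presentable function of $X$. All forms $\ell_k$ vanish exactly when this sequence vanishes on $\{N_1,N_2,\dots\}$, and Lemma \ref{lem:vanish} imposes this condition.
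\end{proof}

\section{Rational games realize every closed convex set}\label{sec:main}

\begin{theorem}[Universality]\label{th:main}\leavevmode
\begin{enumerate}[(i)]
\item There are a rational game $u_0$ over $\Q$ and a polynomial $H\in\Q[x,y,s,t]$ with the following property. For all non-empty closed convex $\cP,\cQ\subseteq\Delta$ there are $s,t\in[0,1]$ such that the game $u_0+H(\cdot,\cdot,s,t)$ is fair and realizes $(\cP,\cQ)$.
\item A pair $(\cP,\cQ)$ is realized by a rational game over $\Q$ if and only if $\cP$ and $\cQ$ are non-empty and effective.
\end{enumerate}
\end{theorem}

For the construction we identify the action interval with $J:=[-5,5]$ through $x\mapsto10x-5$. Then $M\sigma$ is ten times the restriction of $\sigma$ to $[-5,-4]$, translated to $[0,1]$. For a sequence $(a_n)$ of continuous functions, let $Z(a)$ be the set of probability measures on $J$ that annihilate every $a_n$. Put
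\[
\zeta_1:=20T_1,\qquad\zeta_2:=20T_3,\qquad z(\sigma):=\bigl(\ip{\zeta_1}{\sigma},\ip{\zeta_2}{\sigma}\bigr).
\]
Let $\cE$ be the space spanned by $\zeta_1$, $\zeta_2$ and the even continuous functions on $J$.

\subsection{From inequalities to equations}

Fix an effective set $\cC\subseteq\Delta\times[0,1]^2$, possibly empty. Scale the forms (\ref{eq:L}) so that the absolute values of the coefficients of each sum to at most $1$. For $(\mu,z)\in\Delta\times\R^2$, define a signed measure of total mass one on $[0,1]$ by
\[
\kappa_{\mu,z}:=\delta_0+\sum_{k\ge1}2^{-k}L_k(\mu,z)\,(\delta_{1/k}-\delta_0).
\]
Its atoms serve as slack variables. Since $0\le L_k\le1$ on $\cC$, we have
\begin{equation}\label{eq:slack}
\kappa_{\mu,z}\ge0\iff(\mu,z)\in\cC.
\end{equation}

We use the three \emph{bands} $\{i-1\le|x|\le i\}$, for $i=1,3,5$. For a measure $\rho$ on $[0,1]$, let $\rho^{[i]}$ be the sum of its images under $t\mapsto t-i$ and $t\mapsto i-t$. For $(\mu,z)\in\cC$ set
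\begin{equation}\label{eq:lambda}
\lambda_{\mu,z}:=\frac1{10}\mu^{[5]}+\frac1{10}\kappa_{\mu,z}^{[3]}+\Bigl(\frac35+\frac{z_1T_1+z_2T_3}{10}\Bigr)\gamma.
\end{equation}
This is a probability measure with $M\lambda_{\mu,z}=\mu$, $z(\lambda_{\mu,z})=z$ and $\lambda_{\mu,z}\ge\frac25\gamma$.

\begin{lemma}\label{lem:h}
There is a sequence $(h_k)$ in $\cE$ such that $Z(h)$ consists exactly of the probability measures that agree on $\cE$ with $\lambda_{\mu,z}$ for some $(\mu,z)\in\cC$. Given $k$ and a rational $\varepsilon>0$, one can compute $q\in\cE\cap\Q[x]$ with $\|q-h_k\|\le\varepsilon$.
\end{lemma}

\begin{proof}
For $\varphi\in C[0,1]$, let $\varphi^{[i]}$ be the even continuous function that equals $\varphi(i-|x|)$ on band $i$, vanishes on the other two bands, and is affine on each gap between bands. Let $(h_k)$ list the following functions:
\begin{enumerate}[(a)]
\item the distance to the union of the bands;
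\item $1^{[5]}-\frac15$, and $\bigl((1-t)^{2j}\bigr)^{[1]}-\frac35\,4^{-j}\binom{2j}{j}$ for $j\ge0$;
\item $5\,(t^j)^{[3]}-\sum_{k\ge1}2^{-k}k^{-j}\bigl(5p_k^{[5]}+w_{k1}\zeta_1+w_{k2}\zeta_2\bigr)$ for $j\ge1$.
\end{enumerate}
The numbers $4^{-j}\binom{2j}{j}$ are the even moments of $\gamma$. So a probability measure $\sigma$ annihilates (a) and (b) exactly when its even part is
\[
\tfrac1{10}\mu^{[5]}+\tfrac1{10}\kappa^{[3]}+\tfrac35\gamma\qquad\text{for some }\mu,\kappa\in\Delta.
\]
Put $z=z(\sigma)$. Then $\sigma$ annihilates (c) exactly when $\kappa$ and $\kappa_{\mu,z}$ have the same moments of every positive order. Both have mass one, so this means $\kappa=\kappa_{\mu,z}$. The first claim now follows from (\ref{eq:slack}).

For the second, truncate the series in (c) and approximate the even part by Bernstein polynomials on $J$. These preserve evenness, and their error is bounded in terms of a known Lipschitz constant.
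\end{proof}

\subsection{Storing the computation in a strategy}

\begin{lemma}\label{lem:enc}
There are recurrent sequences $(a_n),(e_n)$ and finite signed measures $\eta_m$ on $J$ such that:
\begin{enumerate}[(i)]
\item each $\eta_m$ annihilates $\cE$ and every $a_n$, and $\ip{e_n}{\eta_m}=\delta_{nm}$;
\item the map $\sigma\mapsto(M\sigma,z(\sigma))$ is defined on $Z_\cC:=Z(a)\cap Z(e)$ and is a bijection onto $\cC$;
\item every $\sigma\in Z_\cC$ is supported on the bands and satisfies $\sigma\ge\gamma/5$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(g_{0,n})_n$ be the recurrent sequence $\zeta_1,\zeta_2,1,(x/5)^2,(x/5)^4,\dots$, which is a basis of the polynomials in $\cE$. Relist $(h_k)$ so that each function occurs infinitely often. Compute finite rational combinations $q_k=\sum_nq_{kn}g_{0,n}$ with
\begin{equation}\label{eq:q}
\|q_k-k!\,h_k\|\le1.
\end{equation}
Apply Theorem \ref{th:sim} to two sequences $X_0,X_1$ and the equations
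\begin{equation}\label{eq:X}
X_1(k)=\sum_nq_{kn}X_0(n)\qquad(k\in\N).
\end{equation}
We obtain an elementary system $\Sigma$ in sequences $X_0,\dots,X_{d-1}$, and an exponent $a$. Choose an integer $R\ge2$ with
\begin{equation}\label{eq:R}
2d\sum_{n\ge1}R^{-n}(n+1)^a\le\tfrac15.
\end{equation}
For $1\le i\le d$ and $n\in\N$, put
\[
j(i,n):=2\bigl(d(n-1)+i\bigr)+3,\qquad g_{i,n}:=R^nT_{j(i,n)},\qquad\eta_{i,n}:=2R^{-n}T_{j(i,n)}\,\gamma.
\]
The indices $j(i,n)$ run once through the odd integers from $5$ on. Hence the $g_{i,n}$ with $0\le i\le d$ form a basis of $\R[x]$, and $(g_{i,n})_n$ is recurrent for each $i$. The measure $\eta_{i,n}$ annihilates $\cE$ and all members of this basis except $g_{i,n}$, on which it takes the value $1$.

In each equation (\ref{eq:elem}) of $\Sigma$, replace every entry $X_i(m)$ by the polynomial $g_{i,m}$. By Lemma \ref{lem:rec}, each left-hand side becomes a recurrent sequence. Let $(a_n)$ be the interlacing of these sequences. Thus a probability measure $\sigma$ lies in $Z(a)$ exactly when the sequences $X_i(n):=\ip{g_{i,n}}{\sigma}$, for $0\le i<d$, solve $\Sigma$. The index $i=d$ does not occur in $\Sigma$. We set $e_n:=g_{d,n}$ and $\eta_m:=\eta_{d,m}$, and (i) follows.

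Let $(\mu,z)\in\cC$. Put $X_0(n)=\ip{g_{0,n}}{\lambda_{\mu,z}}$ and $X_1(k)=\ip{q_k}{\lambda_{\mu,z}}$. Then (\ref{eq:X}) holds and $|X_0|\le1$. Also $|X_1|\le1$ by (\ref{eq:q}), because $\lambda_{\mu,z}\in Z(h)$. So $(X_0,X_1)$ extends to a solution of $\Sigma$ of order $a$. Define
\begin{equation}\label{eq:sigma}
\sigma_{\mu,z}:=\lambda_{\mu,z}+\sum_{i=1}^{d-1}\sum_{n\ge1}X_i(n)\,\eta_{i,n}.
\end{equation}
By (\ref{eq:R}), the added measure has density at most $1/5$ in absolute value with respect to $\gamma$. It annihilates $\cE$. Hence $\sigma_{\mu,z}$ is a probability measure that satisfies (iii) and lies in $Z_\cC$, with $M\sigma_{\mu,z}=\mu$ and $z(\sigma_{\mu,z})=z$.

It remains to show that every $\sigma\in Z_\cC$ has the form (\ref{eq:sigma}). Put $X_i(n)=\ip{g_{i,n}}{\sigma}$. These sequences solve $\Sigma$, so (\ref{eq:X}) gives $X_1(k)=\ip{q_k}{\sigma}$. By (\ref{eq:q}) and Lemma \ref{lem:rec},
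\[
k!\,|\ip{h_k}{\sigma}|\le1+\|g_{1,k}\|\le1+C^k.
\]
Each function occurs in $(h_k)$ infinitely often, so $\sigma\in Z(h)$. By Lemma \ref{lem:h}, $\sigma$ agrees on $\cE$ with $\sigma_{\mu,z}$ for some $(\mu,z)\in\cC$. The two measures have the same $X_0$. They have the same $X_1$ by (\ref{eq:X}), and the same $X_2,\dots,X_{d-1}$ by the uniqueness in Theorem \ref{th:sim}. Both have $X_d=0$. They therefore agree on all polynomials, and $\sigma=\sigma_{\mu,z}$.
\end{proof}

\subsection{From equations to games}

For $s\in[0,1]$, write $Z_\cC(s):=\{\sigma\in Z_\cC:z(\sigma)=(s,s^2)\}$.

\begin{proposition}\label{prop:game}
Let $\cC,\cC'\subseteq\Delta\times[0,1]^2$ be effective.
\begin{enumerate}[(i)]
\item If both are non-empty, some fair rational game over $\Q$ has $\BI=Z_\cC$ and $\BII=Z_{\cC'}$.
\item There are a rational game $u_0$ over $\Q$ and $H\in\Q[x,y,s,t]$ such that $u_{s,t}:=u_0+H(\cdot,\cdot,s,t)$ is fair, with $\BI=Z_\cC(s)$ and $\BII=Z_{\cC'}(t)$, whenever these two sets are non-empty. If $\cC=\cC'$, we can also arrange that $v(u_{s,s})>0$ whenever $Z_\cC(s)=\emptyset$.
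\end{enumerate}
\end{proposition}

\begin{proof}
(i) Take the data of Lemma \ref{lem:enc} for $\cC$, and primed data for $\cC'$. We first use $(e_n)$ to make the constraints independent. Choose an integer $\Lambda$ with $\|e_n\|,\|e'_n\|\le(\Lambda/2)^n$, and define a recurrent sequence by
\[
f_{2n-1}:=e_{2n-1}-a_n,\qquad f_{2n}:=e_{2n}-\Lambda^ne_n.
\]
Define $(f'_n)$ in the same way. We need two facts.

First, $Z(f)=Z_\cC$. Indeed, for $\sigma\in Z(f)$ the number $\Lambda^{-n}\ip{e_n}{\sigma}$ is unchanged when $n$ is doubled, and it tends to $0$. So $\sigma$ annihilates every $e_n$, and then every $a_n$. The other inclusion is clear.

Second, if $\sum_nc_nf_n$ converges uniformly to zero and $\Lambda^nc_n\to0$, then all $c_n$ vanish. Indeed, integrating against $\eta_m$ gives $c_m=\Lambda^mc_{2m}$, so $\Lambda^mc_m$ is unchanged when $m$ is doubled. Both facts also hold for $(f_n')$.

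Now let
\begin{equation}\label{eq:u}
u(x,y):=\sum_{n\ge1}r^nf_n(x)f'_n(y).
\end{equation}
Here $r>0$ is rational and so small that Lemma \ref{lem:rec}(ii) applies and $(\Lambda r)^n(\|f_n\|+\|f_n'\|)\to0$. We have $u(\sigma,\cdot)\equiv0$ for $\sigma\in Z_\cC$, and $u(\cdot,\tau)\equiv0$ for $\tau\in Z_{\cC'}$. Thus the game is fair and these strategies are optimal.

Conversely, let $\sigma\in\BI$ and fix $\tau\in Z_{\cC'}$. The function $u(\sigma,\cdot)$ is non-negative, and its $\tau$-integral is zero. Since $\tau\ge\gamma/5$, it vanishes on $[-1,1]$. It is real-analytic on $J$, because the denominator of $u$ has no zero for $x\in J$ and $y$ in a complex neighbourhood of $J$. So it vanishes on $J$. The second fact, applied to $(f'_n)$ with $c_n=r^n\ip{f_n}{\sigma}$, gives $\sigma\in Z(f)=Z_\cC$. The argument for player $II$ is symmetric.

(ii) Prepend $\zeta_1-s$ and $\zeta_2-s^2$ to $(a_n)$, and prepend $\zeta_1-t$ and $\zeta_2-t^2$ to $(a'_n)$. These polynomials lie in $\cE$, so the measures $\eta_m,\eta_m'$ annihilate them. Only $f_1,f_3,f'_1,f'_3$ depend on the parameters. Hence the proof of (i) applies with one choice of $\Lambda$ and $r$ for all $s,t$, and $u_{s,t}-u_{0,0}$ is a polynomial over $\Q$.

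If $\cC=\cC'$, use the same data for both players. Suppose $Z_\cC(s)=\emptyset$, and let $\tau$ be optimal for player $II$ in $u_{s,s}$. Then
\[
v(u_{s,s})\ge u_{s,s}(\tau,\tau)=\sum_nr^n\ip{f_n}{\tau}^2>0.\qedhere
\]
\end{proof}

From now on we transport $Z_\cC$, $\zeta_1$, $\zeta_2$ and the games back to the unit interval.

\begin{proof}[Proof of Theorem \ref{th:main}]
(i) Let $\pi_1,\pi_2,\dots$ be a computable list of the polynomials in $\Q[t]$ whose coefficients have absolute values summing to at most $1$. By (\ref{eq:HB}), every closed convex subset of $\Delta$ has the form
\[
\cP_A:=\{\mu\in\Delta:\ip{\pi_k}{\mu}\ge0\ \ \forall k\in A\}\qquad\text{for some }A\subseteq\N.
\]
Put $t_A:=\sum_{k\in A}2\cdot3^{-k}\in[0,1]$. Let $\cC$ be the effective set of all $(\mu,z)\in\Delta\times[0,1]^2$ such that
\[
\ip{\pi_k}{\mu}+9^k\bigl(z_2-2t_Fz_1+t_F^2\bigr)\ge0\qquad\text{for all finite }F\subseteq\N\text{ and all }k\in F.
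\]
At $z=(t_A,t_A^2)$ this reads $\ip{\pi_k}{\mu}+9^k(t_A-t_F)^2\ge0$. If $k\notin A$, then $|t_A-t_F|\ge3^{-k}$, and the inequality holds for every $\mu$. If $k\in A$, then $t_F$ can be arbitrarily close to $t_A$, and the inequalities together say that $\ip{\pi_k}{\mu}\ge0$. So $M$ maps $Z_\cC(t_A)$ bijectively onto $\cP_A$. Proposition \ref{prop:game}(ii) with $\cC'=\cC$ completes the proof.

(ii) If $\cP,\cQ$ are non-empty and effective, apply Proposition \ref{prop:game}(i) to $\cP\times\{(0,0)\}$ and $\cQ\times\{(0,0)\}$.

Conversely, let a rational game $u$ over $\Q$ realize $(\cP,\cQ)$. Then $\cP=M\BI$ is non-empty, closed and convex. For $p\in\Q[t]$ and $N\in\N$, with $\tilde p$ as in (\ref{eq:tilde}), put
\[
\omega_N(p):=\max_{\sigma\in\Delta}\Bigl[N\bigl(\min_yu(\sigma,y)-v(u)\bigr)-\ip{\tilde p}{\sigma}\Bigr].
\]
This is the value of the game $N(u(x,y)-v(u))-\tilde p(x)$, so it is computable uniformly in $p$ and $N$. The factor multiplying $N$ is continuous and non-positive, and it vanishes exactly on $\BI$. By compactness, $\omega_N(p)$ decreases to $-\min_{\mu\in\cP}\ip{p}{\mu}$. Thus $p\in\cP^+$ if and only if $\omega_N(p)<0$ for some $N$. So $\cP^+$ is c.e., and $\cP$ is effective by (\ref{eq:HB}). The same argument applies to $\cQ$.
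\end{proof}

\begin{remark}\label{rem:window}
(i) One cannot require $\BI=\cP$. For example, the set of all strategies supported on $[0,1/2]$ is not $\BI$ for any rational game. Suppose it were, so that $u-v(u)\ge0$ on $[0,1/2]\times[0,1]$. All norms on the polynomials of a given degree are equivalent, and the denominator of $u$ is bounded away from $0$ and $\infty$ in absolute value. Hence
\[
|u(1,y)-v(u)|\le C\int_0^{1/2}\bigl(u(x,y)-v(u)\bigr)\,dx
\]
with $C$ independent of $y$. The uniform distribution on $[0,1/2]$ then stays optimal when mixed with a small atom at $1$, a contradiction.

(ii) The part set aside can be made as small as we wish. Fix a rational $\varepsilon\in(0,1)$. Let $\phi$ be the increasing M\"obius bijection of $[0,1]$ with $\phi(1-\varepsilon)=1/10$. Let $w\in\Q[x]$ be positive on $[0,1]$, at least $10/\varepsilon$ on $[0,1/10]$, and at most $1$ on $[1/5,1]$. For a fair game $u$ constructed above, the optimal strategies of
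\[
\frac{u(\phi(x),\phi(y))}{w(\phi(x))\,w(\phi(y))}
\]
are the images under $\phi^{-1}$ of the measures $w\sigma/\ip{w}{\sigma}$, with $\sigma$ optimal in $u$. By Lemma \ref{lem:enc}(iii), $\sigma$ has no mass in $(1/10,1/5)$, so they give $[0,1-\varepsilon]$ probability at least $1-\varepsilon$. Their conditional laws on this interval arise from $M\sigma$ by a fixed homeomorphism that maps segments onto segments. These laws can therefore again be prescribed to form any non-empty closed convex set.
\end{remark}

\section{Applications and Examples}\label{sec:app}

\subsection{The structure of solutions}

\begin{corollary}
For all $\mu,\nu\in\Delta$, some game of the family in Theorem \ref{th:main}(i) has a unique saddle point $(\sigma,\tau)$, and $(M\sigma,M\tau)=(\mu,\nu)$. Every non-empty metrizable compact convex subset of a locally convex Hausdorff space is affinely homeomorphic to $\BI$ for some game of this family.
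\end{corollary}

\begin{proof}
For the first claim, take $\cP=\{\mu\}$ and $\cQ=\{\nu\}$. For the second, countably many continuous affine functions embed the set in $[0,1]^\N$. This cube embeds affinely in $\Delta$ by $\xi\mapsto\delta_0+\sum_k2^{-k}\xi_k(\delta_{1/k}-\delta_0)$.
\end{proof}

\subsection{A game with no computable solution}

\begin{corollary}
There is a fair rational game over $\Q$ in which neither player has a computable optimal strategy.
\end{corollary}

\begin{proof}
Let $A,B\subseteq\N$ be disjoint c.e.\ sets that no decidable set separates. Put $\tau_n(t):=T_n(2t-1)$, and let $\cP$ be defined by
\[
\ip{\tau_n}{\mu}\ge4^{-n}\quad(n\in A),\qquad\ip{\tau_n}{\mu}\le-4^{-n}\quad(n\in B).
\]
This set is effective. It contains the measure with density
$1+2\sum_{n\in A}4^{-n}\tau_n-2\sum_{n\in B}4^{-n}\tau_n\ge\frac13$
with respect to the arcsine law on $[0,1]$. Realize $(\cP,\cP)$ by Proposition \ref{prop:game}(i). If an optimal strategy $\sigma$ were computable, (\ref{eq:tilde}) would let us approximate $\ip{\tau_n}{M\sigma}$ by a rational with error less than $4^{-n}$. The sign of this rational would separate $A$ from $B$.
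\end{proof}

\subsection{Fairness and strict feasibility are undecidable}

\begin{corollary}\label{cor:fair}
No algorithm decides whether a given rational game over $\Q$ is fair, even if the denominator is fixed and the degree of the numerator is bounded. No algorithm decides whether $(P)$ is strictly feasible, given such a kernel $u$ and $b=0$, $c=1$.
\end{corollary}

\begin{proof}
Let $E\subseteq\N$ be the halting set. Let $\cC\subseteq\Delta\times[0,1]^2$ be the effective set defined by
\[
z_2-2^{1-n}z_1+4^{-n}\ge4^{-n-1}\qquad(n\in E).
\]
At $z=(s,s^2)$ these conditions say that $|s-2^{-n}|\ge2^{-n-1}$ for all $n\in E$. Hence $Z_\cC(2^{-m})$ is empty exactly when $m\in E$. Take the family of Proposition \ref{prop:game}(ii) with $\cC'=\cC$, and put $s=t=2^{-m}$. The value is zero if $m\notin E$ and positive if $m\in E$. Finally, strict feasibility of $(P)$ with $b=0$ means that $u(\sigma,\cdot)>0$ on $[0,1]$ for some $\sigma\ge0$. This is equivalent to $v(u)>0$.
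\end{proof}

For polynomial games over $\Q$, fairness is decidable by \cite{DKS} and Tarski's decision procedure for the real field. A single division thus takes us from a decidable problem to an undecidable one.

\section{Conic programs do not reduce to games}\label{sec:conic}

Call $(P)$ a \emph{rational program} if $u$ is a rational game over $\Q$ and $b,c$ are polynomials over $\Q$. If $v(u)<0$, a large multiple $\tau$ of an optimal strategy of player $II$ satisfies $u(\cdot,\tau)<c$ on $[0,1]$, which is Slater's condition for $(D)$. If moreover $(P)$ is feasible, the Lagrange duality theorem \cite[Section 8.6]{Luen} shows that $\val(P)=\val(D)$ and that $(P)$ has an optimal solution. This corresponds to the most favourable case of the almost equivalence in \cite{Dimou}.

\begin{theorem}\label{th:values}
Let $\theta\in\R$.
\begin{enumerate}[(i)]
\item $\theta$ is the value of a rational program if and only if $\theta=\inf_i\sup_jr_{ij}$ for a computable array of rationals.
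\item $\theta$ is the value of a rational program with $v(u)<0$ if and only if $\theta=\sup_jr_j$ for a computable sequence of rationals.
\end{enumerate}
\end{theorem}

By contrast, the value of a rational game over $\Q$ is always computable. We first show how to turn a game into a program.

\begin{lemma}\label{lem:prog}
Let $\Gamma\subseteq[0,1]^2$ be non-empty, with $\cC=\Delta\times\Gamma$ effective, and let $\ell\in\Q[x]$. There are a rational game $u'$ over $\Q$ and $b\in\Q[y]$ for which the feasible set of $(P)$ is $\{\sigma\in\R_+Z_\cC:\ip{\ell}{\sigma}=1\}$. If $\ell=1$, then $v(u')<0$.
\end{lemma}

\begin{proof}
By Proposition \ref{prop:game}(i), some fair rational game $u$ over $\Q$ has $\BI=\BII=Z_\cC$. This set has at least two points, so there is $b\in\Q[y]$ such that $\ip{b}{\cdot}$ takes both signs on it. For $\sigma\ge0$ and $\xi\in\R$ we claim that
\begin{equation}\label{eq:xi}
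u(\sigma,\cdot)+\xi b\ge0\iff\xi=0\text{ and }\sigma\in\R_+Z_\cC.
\end{equation}
Indeed, integrating the inequality against $\tau\in\BII$ gives $\xi\ip{b}{\tau}\ge0$, and hence $\xi=0$. Moreover, $u(\sigma,\cdot)\ge0$ holds exactly for $\sigma\in\R_+\BI$.

Put $u'(x,y):=u(x,y)+\ell(x)b(y)$. The constraint $u'(\sigma,\cdot)\ge b$ is the left side of (\ref{eq:xi}) with $\xi=\ip{\ell}{\sigma}-1$, which gives the first claim. If $\ell=1$, then (\ref{eq:xi}) with $\xi=1$ shows that no $\sigma\in\Delta$ satisfies $u'(\sigma,\cdot)\ge0$. So $v(u')<0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:values}]
Given a rational program, set
\[
V_{ij}:=\min\Bigl\{\ip{c}{\sigma}+j\max_y\bigl(b(y)-u(\sigma,y)\bigr)_+\ :\ \sigma\ge0,\ \ip{1}{\sigma}\le i\Bigr\}.
\]
Restricting $x$ and $y$ to a grid gives a linear program, with an error bounded through the Lipschitz constants of the data. So we can compute rationals $r_{ij}\in[V_{ij}-2^{-j},V_{ij}]$. By compactness, $V_{ij}$ increases with $j$ to the value $V_i\in\R\cup\{+\infty\}$ of $(P)$ restricted to measures of mass at most $i$. Hence $\val(P)=\inf_iV_i=\inf_i\sup_jr_{ij}$. If $v(u)<0$ and $\val(P)$ is finite, the infimum in $(P)$ is attained, so $\val(P)=V_i$ for some $i$. This proves both necessity statements.

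For sufficiency we use Lemma \ref{lem:prog} with objective $c=\zeta_2$. Adding an integer multiple of $\ell$ to $c$ translates the value, so we may assume that $0\le\theta<1$.

For (ii), take $\ell=1$ and $\Gamma=\{z\in[0,1]^2:z_2\ge r_j\ \forall j\}$. The value is $\min_\Gamma z_2=\theta$.

For (i), replace $r_{ij}$ by $\min_{i'\le i}\max_{j'\le j}r_{i'j'}$, truncated to $[0,1]$. Then $\theta_i:=\sup_jr_{ij}$ is non-increasing and tends to $\theta$. Take $\ell=\zeta_1$ and
\[
\Gamma=\{z\in[0,1]^2:z_2\ge r_{ij}z_1-2^{-i}\ \ \forall i,j\}.
\]
Letting $j$ and then $i$ vary shows that $z_2\ge\theta z_1$ on $\Gamma$. Also $\Gamma$ contains $(2^{-i},2^{-i}\theta_i)$ for every $i$. Indeed, the constraints with first index $i'\le i$ have a non-positive right side at this point, and the others hold because $\theta_{i'}\le\theta_i$. The value is therefore $\inf\{z_2/z_1:z\in\Gamma,\ z_1>0\}=\theta$.
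\end{proof}

We now allow a very generous notion of reduction. A \emph{name} of a continuous payoff $u$ is a sequence $u_k\in\Q[x,y]$ with $\|u-u_k\|\le2^{-k}$. A \emph{name} of $\sigma\in\Delta$ lists integers $0\le n_{jk}\le2^k$ with $|\ip{x^j}{\sigma}-2^{-k}n_{jk}|\le2^{-k}$, coded as a binary sequence. A \emph{game solver} receives a name of a payoff and returns names of the two strategies of some saddle point.

A \emph{reduction of $(P)$ to games} is an algorithm that, on input $k$, makes finitely many calls to a game solver and outputs a rational within $2^{-k}$ of $\val(P)$. Each call supplies a program that computes the name of a payoff from the earlier answers. The number of calls may depend on $k$ and on the answers. The algorithm must succeed whichever correct answers it receives.

\begin{corollary}\label{cor:nored}
There is a rational program that has no reduction to games, although $(D)$ is strictly feasible, $(P)$ has an optimal solution, and $\val(P)=\val(D)$.
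\end{corollary}

\begin{proof}
By Theorem \ref{th:values}(ii), some rational program with $v(u)<0$ has value $\sum_{n\in E}4^{-n}$, where $E$ is the halting set. This number computes $E$. The rest is a standard argument from computability theory; compare \cite{BG}.

A pair of sequences names a saddle point exactly when, for every $k$, some $\sigma,\tau\in\Delta$ are consistent with its entries of indices at most $k$ and satisfy $u_k(x,\tau)-u_k(\sigma,y)\le2^{1-k}$ for all $x,y$. This follows from compactness. Each such condition involves finitely many moments, so it is decidable by the theorems of Carath\'eodory and Tarski. The correct answers to a call are therefore the paths of an infinite binary tree that is uniformly computable from the name of the payoff.

Call a binary sequence $A'$ \emph{complete over} $A$ if it extends the universal partial $\{0,1\}$-valued $A$-computable function. From $A$ and $A'$ one uniformly computes a path through any infinite $A$-computable binary tree. At each node, apply $A'$ to the program that waits for one of the two subtrees to die out and then names the other, and follow the direction obtained.

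The sequences $(A_1,A_2,\dots)$ in which each $A_i$ is complete over $(A_1,\dots,A_{i-1})$ form a non-empty $\Pi^0_1$ class. The Low Basis Theorem \cite{JS} says that every such class has a member whose Turing jump is computable from $E$. This member does not compute $E$. But it can run any reduction, answering the $i$-th call by means of $A_1,\dots,A_i$. A reduction would thus let it compute $\val(P)$, and hence $E$, a contradiction.
\end{proof}

\section{Future directions}

The payoff of Theorem \ref{th:main}(i) has a fixed degree, but that degree is very large and we have not estimated it. \emph{What is the least degree at which fairness becomes undecidable?} A related task is to classify denominators. Those of the form $D_1(x)D_2(y)$ give separable games, which are decidable, while the denominator in Corollary \ref{cor:fair} does not.

Theorem \ref{th:values} describes the values of rational programs, but we have no such description for games. \emph{Which computable numbers are values of rational games over $\Q$?} It would also be of interest to know which duality gaps occur when a rational program and its dual are both feasible.

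\end{document}
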